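\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ATE}{\mathit{ATE}}
\newcommand{\hATE}{\widehat{\mathit{ATE}}}
\allowdisplaybreaks

\title{Resampling-based inference for the average treatment effect with competing risks and a nearly linear number of covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The g-formula with cause-specific Cox models estimates the average treatment effect on a cumulative incidence function. Resampling methods for this estimator have been justified for a fixed number of covariates. We let the number $p$ of regression coefficients grow with the sample size $n$, assuming neither sparsity nor a propensity score model. The wild bootstrap and resampling of the influence function remain valid for $p=o(\sqrt n)$, and this range is sharp. Efron's bootstrap remains valid for $p=O(n^\gamma)$ with $\gamma<3/4$. After an extrapolation over subsample sizes, all three methods give asymptotically exact time-simultaneous confidence bands for $p\le n/(\log n)^{40}$. This is optimal up to the logarithmic factor, because no estimator is uniformly $\sqrt n$-consistent when $p/n\to\infty$.
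\end{abstract}

\section{Introduction}

A causal comparison based on observational data requires adjustment for all confounders, and the list of candidates is often long. For a censored event time with competing risks, a common procedure fits a Cox model for each cause and averages the predicted risk differences over the sample \citep{ozenne}. The result is the g-formula estimator of the average treatment effect (ATE). \citet{rf} studied three ways of approximating its distribution as a process in time: Efron's bootstrap, multipliers applied to the influence function, and the wild bootstrap of \citet{lwy} with general multipliers \citep{dbp}. Their theorems keep the number $p$ of coefficients fixed, as do the wild bootstrap results of \citet{dps} and \citet{dietrich}.

For growing $p$, inference in the Cox model has mainly concerned regression coefficients and has relied on the Lasso \citep{xia,fan,schemet}. The bias of G-computation with many covariates was examined by \citet{alene} for generalized linear models in randomized trials. The closest general result that we know is due to \citet{lin}, following \citet{cjm}. For a scalar functional of a Z-estimator, they show that the plug-in estimator can fail at $p\asymp\sqrt n$, whereas the jackknife works for $p$ up to about $n^{2/3}$. Higher-order corrections go further in other problems, such as functionals of Gaussian covariance operators \citep{kolt}; see also \citet{chang}. The ATE process poses a different problem. It depends nonlinearly on an implicitly defined coefficient vector, on unknown baseline hazards and on the covariate distribution, and it has to be controlled uniformly in time.

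In this paper, we extend the validity of all three resampling methods to $p\le n/(\log n)^{40}$. The wild bootstrap theorem of \citet{rf} is generalized in Theorem~\ref{thm:wild}. Their resampled process keeps its limit throughout this range, but the estimator needs a bias correction once $p$ reaches the order $\sqrt n$. The correction only requires refitting on subsamples, and it leaves the asymptotic covariance unchanged. Without it, the methods are no longer equivalent: the two multiplier methods can fail at $p\asymp\sqrt n$, while Efron's bootstrap is consistent for every growth exponent below $3/4$.

The correction is a generalized jackknife \citep{sgo,dj,jh,kolt}. The main work is to show that the bias of the g-formula is, up to $O(1/n)$, a polynomial of logarithmic degree in the inverse sample size. We do so by continuing the estimator analytically to complex mixtures of the true and the empirical distribution. The continuation is controlled by a leave-one-out argument in the spirit of \citet{elkaroui} and \citet{ma}.

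Section~\ref{sec:setting} states the assumptions and defines the estimator. Section~\ref{sec:asymptotics} derives its limit and the restrictions on $p$ that cannot be avoided. The resampling methods are treated in Section~\ref{sec:resampling}, and Section~\ref{sec:discussion} discusses what remains open. The lemmas are proved in the appendix.

\section{Setting and Notation}\label{sec:setting}

For each $n$, we observe i.i.d.\ copies $O_1,\dots,O_n$ of $O=(\tilde T,D,A,Z)$. Their law $P$ may depend on $n$. Here $\tilde T>0$ is the observed time, $D\in\{0,\dots,K\}$ is the event type ($0$ for censoring), $A\in\{0,1\}$ is the treatment and $Z$ contains the covariates. The number of causes $K$ and the horizon $\tau$ are fixed. Put $N_k(t)=\ind\{\tilde T\le t,D=k\}$ and $Y(t)=\ind\{\tilde T\ge t\}$. We write $Qf=\int f\,dQ$ and denote the empirical measure by $P_n$.

The model for cause $k$ uses $A$ and a subvector $Z^{(k)}$ of $Z$. We stack the $K$ coefficient vectors into $\beta_0\in\mathbb R^p$. Let $X_k^a\in\mathbb R^p$ contain $(a,Z^{(k)})$ in its $k$th block and zeros elsewhere. Set $X_k=X_k^A$, $\rho_k^a=\exp(\beta_0^TX_k^a)$, $\rho_k=\rho_k^A$ and
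\begin{gather*}
s_k^{(0)}(u)=P[Y(u)\rho_k],\qquad e_k(u)=P[Y(u)\rho_kX_k]/s_k^{(0)}(u),\\
\Sigma=\sum_{k}\int_0^\tau P\big[Y(u)\rho_k(X_k-e_k(u))^{\otimes2}\big]\,d\Lambda_{0k}(u).
\end{gather*}
We assume the following throughout, with a constant $\kappa$ that does not depend on $n$.
\begin{enumerate}
\item[(A1)] The processes $M_k(t)=N_k(t)-\int_0^tY\rho_k\,d\Lambda_{0k}$ are martingales for the filtration generated by $(A,Z)$ and the observed history. The $\Lambda_{0k}$ are fixed, finite and continuous on $[0,\tau]$.
\item[(A2)] $P\exp\{(v^TX_k^a)^2/\kappa^2\}\le2$ for all unit vectors $v$, and $|\beta_0^TX_k^a|\le\kappa$ almost surely.
\item[(A3)] $P(\tilde T\ge\tau)\ge1/\kappa$, and all eigenvalues of $\Sigma$ are at least $1/\kappa$.
\end{enumerate}
Condition (A1) is the cause-specific Cox model with independent censoring. The conditions cover the setting of \citet{rf}, in which $P$ is fixed and $Z$ is bounded. All entries of $\beta_0$ may be nonzero.

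The conditional survival function, cumulative incidence and risk difference are the following functions of $Z$:
\[
S^a(u)=\exp\Big(-\sum_k\rho_k^a\Lambda_{0k}(u)\Big),\quad F^a(t)=\int_0^tS^a(u-)\rho_1^a\,d\Lambda_{01}(u),\quad g_t=F^1(t)-F^0(t).
\]
We consider the population effect $\ATE(t)=Pg_t$ and the sample-averaged effect $\ATE^S(t)=P_ng_t$. They have a causal meaning under the usual identifiability conditions.

Let $\hat\beta$ maximize the product of the $K$ partial likelihoods on $[0,\tau]$, with $\hat\beta=0$ if there is no unique maximizer. Let $\hat\Lambda_{0k}$ be the Breslow estimators. Ties in resamples are handled by Breslow's convention. A hat on any other quantity means that $(P,\beta_0,\Lambda_{0k})$ is replaced by $(P_n,\hat\beta,\hat\Lambda_{0k})$. The g-formula estimator $\hATE(t)$ is $P_n\hat g_t$, truncated to $[-1,1]$.

To correct its bias, choose an order $J$. For $j=1,\dots,J$, form $j^2$ consecutive blocks of $n_j=\lfloor n/j^2\rfloor$ observations, and let $\hATE_{j,l}$ be the estimator computed from the $l$th block. Define
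\begin{equation}\label{eq:estimator}
\hATE_J(t)=\sum_{j=1}^J\frac{c_j}{j^2}\sum_{l=1}^{j^2}\hATE_{j,l}(t),\qquad c_j=\prod_{i\le J,\ i\ne j}\frac{n_j}{n_j-n_i}.
\end{equation}
The $c_j$ are the Lagrange weights that extrapolate from the nodes $1/n_j$ to $0$. In particular, they sum to one, and $\hATE_1=\hATE$. We consider three regimes:
\begin{enumerate}
\item[(R1)] $J=1$ and $p=o(\sqrt n)$;
\item[(R2)] $J$ is fixed and $p=O(n^\gamma)$ for some $\gamma<1-1/(2J)$;
\item[(R3)] $J=\lceil\log n\rceil$ and $p\le n/(\log n)^{40}$.
\end{enumerate}
We abbreviate $L=\log n$ and $m=\lceil L\rceil$. Except in Theorem~\ref{thm:sharp}(b), we assume $p\le n/L^{40}$, and $n$ is always sufficiently large. The letters $C,c$ denote positive constants that may change between occurrences but do not depend on $n$, $p$ or $t$. The Euclidean norm is $|\cdot|$. We also use the following functions of an observation:
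\[
[v]=\max_{k,a}|v^TX_k^a|,\qquad |X|=\max_{k,a}|X_k^a|.
\]
Weak convergence $\rightsquigarrow$ refers to the supremum norm on $[0,\tau]$, and conditional weak convergence is understood in probability \citep{vw}.

\section{Asymptotic distribution of the extrapolated estimator}\label{sec:asymptotics}

We study $U_n=\sqrt n(\hATE_J-\ATE)$ and $U_n^S=\sqrt n(\hATE_J-\ATE^S)$. For $u\le t$, let
\begin{gather*}
R_k^a(u,t)=\rho_k^a\big(\ind\{k=1\}S^a(u-)-F^a(t)+F^a(u)\big),\qquad H_k(u,t)=P[R_k^1(u,t)-R_k^0(u,t)],\\
h(t)=\sum_{k,a}(2a-1)\int_0^tP\big[R_k^a(u,t)(X_k^a-e_k(u))\big]\,d\Lambda_{0k}(u).
\end{gather*}
For $u,t\in[0,\tau]$, define
\begin{gather*}
\chi_k(u,t)=\ind\{u\le t\}\frac{H_k(u,t)}{s_k^{(0)}(u)}+h(t)^T\Sigma^{-1}(X_k-e_k(u)),\qquad \bar g_t=g_t-Pg_t,\\
\eta_t=\sum_k\int_0^\tau\chi_k(u,t)\,dN_k(u),\qquad \phi_t=\bar g_t+\sum_k\int_0^\tau\chi_k(u,t)\,dM_k(u).
\end{gather*}
The martingale part of the influence function $\phi_t$ is centered given $(A,Z)$, and each individual has at most one event. The martingale isometry therefore gives
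\begin{equation}\label{eq:cov}
P[(\phi_s-\bar g_s)(\phi_t-\bar g_t)]=P[\eta_s\eta_t],\qquad P[\phi_s\phi_t]=P[\eta_s\eta_t]+P[\bar g_s\bar g_t].
\end{equation}

These functions depend on $t$ in a simple way. Put $\dot F^a(s)=S^a(s-)\rho_1^a$. By Fubini's theorem, $H_k(u,t)=H_k(u,u)+\int_{(u,t]}\dot H_k\,d\Lambda_{01}$ and $h(t)=\int_0^t\dot h\,d\Lambda_{01}$, where
\begin{align*}
\dot H_k(s)&=-\sum_a(2a-1)P[\rho_k^a\dot F^a(s)],\\
\dot h(s)&=\sum_a(2a-1)P\Big[\dot F^a(s)\Big(X_1^a-e_1(s)-\sum_k\rho_k^a\int_{[0,s)}(X_k^a-e_k)\,d\Lambda_{0k}\Big)\Big].
\end{align*}
Taking inner products with unit vectors shows that $|e_k|,|\dot h|\le C$. Moreover, $|\dot H_k|\le C$, and $H_k(u,u)=0$ for $k\ge2$. Hence each $f\in\{\eta,\bar g,\phi\}$ has the form
\begin{equation}\label{eq:structure}
f_t=f^\Delta N_1(t)+\int_0^t\dot f_s\,d\Lambda_{01}(s),\qquad |f^\Delta|\le C,\quad|\dot f_s|\le C\big(1+[\Sigma^{-1}\dot h(s)]\big).
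\end{equation}
In particular, $f_t$ and $\dot f_s$ are uniformly sub-Gaussian, and $\sup_t|f_t|\le C(1+|X|)$. Whenever we state a weak limit, we assume:
\begin{enumerate}
\item[(A4)] $P[\eta_s\eta_t]\to\xi(s,t)$ and $P[\bar g_s\bar g_t]\to\xi^Z(s,t)$ for all $s,t\in[0,\tau]$.
\end{enumerate}
This is automatic for fixed $P$. In general it holds along subsequences, since \eqref{eq:structure} makes both sequences bounded and equicontinuous. Let $\mathbb U^S$ and $\mathbb U$ be centered Gaussian processes with covariance functions $\xi$ and $\xi+\xi^Z$.

We need three lemmas. Let $P_{n',\infty}$ be the empirical measure of $n'$ of the observations. Let $P_{n',n''}$ be that of $n''$ draws with replacement from these $n'$ observations. Write $\theta_t(Q)$ for the g-formula estimator computed from such a measure $Q$. The expectation $\E$ is taken over both the data and the draws.

\begin{lemma}\label{lem:linear}
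If $n/(2m^2)\le n'\le n$ and $Q=P_{n',\infty}$ or $Q=P_{n,n'}$, then
\[
\E\sup_t\big|\theta_t(Q)-\E\theta_t(Q)-Q\phi_t\big|\le CL^{-3/2}n^{-1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:bias}
Let $\underline n=\lceil(p+L^4)L^{37}\rceil$ and $\lambda=2m^2\underline n$. There are polynomials $\pi_t(x,y)$, of degree less than $m$ in each variable, such that
\[
\big|\E\theta_t(P_{n',n''})-\ATE(t)-\pi_t(1/n',1/n'')\big|\le C/n
\]
for all $n'\in[\underline n,n]$ and $n''\in[\underline n,n]\cup\{\infty\}$. They satisfy $|\partial_x^i\partial_y^j\pi_t|\le8\lambda^{i+j}$ on $[0,1/\underline n]^2$. Their constant term is zero, and their linear part is $B_n(t)(x+y)$ with $|B_n(t)|\le Cp$.

If $Z$ is bounded for each $n$, then $B_n(t)$ differs by $o(1)$ from the mean, over $o\sim P$, of the coefficient of $w^2$ in the g-formula computed from $P+w(\delta_o-P)$.
\end{lemma}

\begin{lemma}\label{lem:tight}
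For each $n$, let $W_i(t)=V_i\ind\{t_i\le t\}+\int_0^t\dot W_i\,d\nu_n$, $i\le n$, be independent processes. Here $V_i$, $t_i>0$ and $\dot W_i$ may be random, while $\nu_n$ is deterministic, nondecreasing and converges uniformly to $\Lambda_{01}$. Suppose that $\sum_i\E[V_i^2;|V_i|>\epsilon]\to0$ for every $\epsilon>0$, that $\int_0^\tau\sum_i\E\dot W_i^2\,d\nu_n\le C$, and that
\[
\sum_i\E[V_i^2;s<t_i\le t]\le C(\Lambda_{01}(t)-\Lambda_{01}(s))+o(1)
\]
uniformly in $s\le t$. Then $\sum_i(W_i-\E W_i)$ is asymptotically uniformly equicontinuous in probability.
\end{lemma}

\begin{theorem}\label{thm:limit}
In each of the regimes (R1)--(R3),
\[
\sup_t|U_n(t)-\sqrt nP_n\phi_t|\overset{P}{\longrightarrow}0.
\]
Moreover, $U_n\rightsquigarrow\mathbb U$ and $U_n^S\rightsquigarrow\mathbb U^S$, and both limits have continuous paths.
\end{theorem}

\begin{proof}
If $n_j$ were exactly $n/j^2$, we would have $|c_j|=2(J!)^2/\{(J-j)!(J+j)!\}\le2$. Rounding multiplies each factor of $c_j$ by $1+O(m^4/n)$, so $|c_j|\le3$.

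We have $n_j\ge n/(2m^2)\ge\underline n$, so Lemmas~\ref{lem:linear} and~\ref{lem:bias} apply to every block in \eqref{eq:estimator}. The remainders add up to $O_P(mL^{-3/2}n^{-1/2}+m/n)=o_P(n^{-1/2})$. At each level $j$, fewer than $m^2$ observations are unused. Including them changes the linear part by at most
\[
Cm^3n^{-1}\max_i(1+|X|(O_i))=O_P\big(m^3(\sqrt p+L)/n\big)=o_P(n^{-1/2}).
\]
Thus, uniformly in $t$ and for any $J\le m$,
\begin{equation}\label{eq:expansion}
U_n(t)=\sqrt nP_n\phi_t+\sqrt n\sum_jc_j\pi_t(1/n_j,0)+o_P(1).
\end{equation}
In (R3), the extrapolation is exact, and the sum equals $\pi_t(0,0)=0$. In (R2), the Lagrange remainder formula bounds it by $O((\lambda/n)^J)$. In (R1), it equals $B_n(t)/n+O((\lambda/n)^2)$. Since $\lambda\le C(p+L^4)L^{39}$, the sum is $o(n^{-1/2})$ in every case.

The finite-dimensional distributions of $\sqrt nP_n\phi$ converge by Lyapunov's theorem and \eqref{eq:cov}. Lemma~\ref{lem:tight} applies by \eqref{eq:structure}, because $dPN_1\le C\,d\Lambda_{01}$. For $U_n^S$, replace $\phi$ by $\phi-\bar g$.
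\end{proof}

For fixed $P$, the function $\xi$ is the covariance in Theorem~1 of \citet{rf}, where the covariates are held fixed. It belongs to the target $\ATE^S$. For the population effect, the term $\sqrt nP_n\bar g_t$ is not negligible in general, and $\xi^Z$ has to be added. This term is already part of the influence function of \citet{ozenne}.

The next theorem shows that (R1) is sharp and that (R3) is sharp up to the logarithmic factor. Part (b) uses the mixture method, as in \citet{robins} and \citet{caiguo}.

\begin{theorem}\label{thm:sharp}
Let $K=\tau=1$ and $\Lambda_{01}(t)=t$. Let $\mathcal P_n$ be the class of laws satisfying (A1)--(A3) with a sufficiently large absolute constant $\kappa$.
\begin{enumerate}
\item[(a)] Let $J=1$ and $c\sqrt n\le p=O(n^\gamma)$ with $\gamma<1$. There are laws in $\mathcal P_n$ satisfying (A4), a time $t$ and a constant $\bar B>0$ such that
\[
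U_n(t)=\sqrt nP_n\phi_t+(\bar B+o(1))\,p/\sqrt n+o_P(1).
\]
\item[(b)] If $p/n\to\infty$, then for any estimators $\tilde\theta_n$ and any $x>0$,
\[
\liminf_n\sup_{P\in\mathcal P_n}P\big(\sqrt n\,|\tilde\theta_n-\ATE(1)|>x\big)\ge1/2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, censoring occurs at time $1$, and we start from $A\sim\mathrm{Bernoulli}(1/2)$. Put $q=p-1$.

(a) Let the hazard be $2^A$, and let $Z$ be uniform on $\{-1,1\}^q$ and independent of $(\tilde T,D,A)$. Write $M=M_1(1)$, $\sigma^2=PM^2$ and $\nu=PN_1$. Let $e(u)\in(0,1)$ be the treatment component of $e_1(u)$. Then $\Sigma$ is diagonal with entries $\int e(1-e)\,d\nu,\sigma^2,\dots,\sigma^2$. Neither $\eta$ nor $\bar g$ involves $Z$, so (A1)--(A4) hold.

We compute $B_n(t)$ by comparing two fits to $Q_w=P+w(\delta_o-P)$, one with $Z$ and one without. The latter does not depend on $q$ and contributes $O(1)$. In the former, the coefficient of $Z$ is $\beta_Z(w)=wZ(o)M(o)/\sigma^2+O(w^2)$. For bounded $f=f(\tilde T,A)$ and smooth $\psi$, Taylor's formula gives, at fixed $q$,
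\[
Q_w[f\psi(\beta_Z^TZ)]=\psi(0)Q_wf+\frac{w^2q}{\sigma^2}\Big(\psi'(0)f(o)M(o)+\frac{\psi''(0)M(o)^2}{2\sigma^2}Pf\Big)+O(w^3).
\]
The variable $Z$ enters the Breslow equation, the score equation for $A$ and the final average only through such expressions. The difference between the $w^2$-coefficients of the two fits is therefore linear in the brackets. We may thus replace each bracket by its mean, $\psi'(0)P[fM]+\psi''(0)Pf/2$. In what follows, changes are measured in units of $w^2q/\sigma^2$.

Since $\E[Y(u)M\mid A]=-2^Au\,\E[Y(u)\mid A]$, the risk-set sum of arm $a$ has relative change $1/2-2^au$. Let $\dot\beta$ be the resulting change of the treatment coefficient, and $x_a(u)$ that of the fitted log hazard in arm $a$. Put $d_a(u)=x_a(u)+1/2-2^au$, so that $d_1-d_0=\dot\beta-u$. The linearized Breslow and score equations are
\[
(1-e)d_0+ed_1=0,\qquad\int_0^1e\,d_1\,d\nu=0.
\]
Their solution is $d_a(u)=(a-e(u))(\dot\beta-u)$, with
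\[
\dot\beta=\frac{\int_0^1u\,e(1-e)\,d\nu}{\int_0^1e(1-e)\,d\nu}\in(0,1).
\]
For the final average, take $f=1$ and $\psi(x)=1-\exp(-2^at\exp(x))$. The estimated risk in arm $a$ changes by
\[
\exp(-2^at)\Big(2^a\int_0^tx_a(u)\,du+\frac{2^at-(2^at)^2}{2}\Big)=2^a\exp(-2^at)\int_0^td_a(u)\,du.
\]
Hence $B_n(t)=q\bar B+O(1)$, where
\[
\bar B=\sigma^{-2}\int_0^t\big\{2\exp(-2t)(1-e(u))+\exp(-t)e(u)\big\}(\dot\beta-u)\,du.
\]
This is positive for $t=\dot\beta$. The claim follows from \eqref{eq:expansion}, since $(\lambda/n)^2=o(p/n)$.

(b) Put $\epsilon^2=n^{-1/2}\min\{(p/n)^{1/4},L\}$. For $u\in\{\pm q^{-1/2}\}^q$, let $P_u^\pm$ be the law under which $Z\mid A\sim\mathcal N(\pm\epsilon Au,I)$ and the hazard is $\exp(\epsilon u^TZ\mp\epsilon^2A)$. The marginal law of $(\tilde T,D,A)$ depends neither on $u$ nor on the sign. Let $P_0$ be its product with $\mathcal N(0,I)$. With $x=u^TZ$, $l(s)=\exp(Ds-\tilde T\exp(s))$ and $\bar l=\int l\,d\mathcal N(0,\epsilon^2)$, the likelihood ratio is
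\[
\mathcal L_u=\frac{dP_u^\pm}{dP_0}=\exp(\pm\epsilon Ax-\epsilon^2A/2)\,\frac{l(\epsilon x\mp\epsilon^2A)}{\bar l}.
\]
As $l(0)\ge\exp(-1)$ and $|l'(s)|\le2\exp|s|$, we have $P_0(\mathcal L_u-1)^2\le C\epsilon^2$.

Under $P_0$ and given $(\tilde T,D,A)$, the variable $\mathcal L_u-1$ is a centered function of the standard normal variable $u^TZ$. Expansion in Hermite polynomials thus yields $P_0[\mathcal L_u\mathcal L_{u'}]\le1+C\epsilon^2|u^Tu'|$. The $\chi^2$-divergence of the uniform mixture of the $(P_u^\pm)^{\otimes n}$ from $P_0^{\otimes n}$ is therefore at most $\E\exp(Cn\epsilon^2|u^Tu'|)-1$, with $u,u'$ independent and uniform. This tends to zero, because $\sqrt q\,u^Tu'$ is sub-Gaussian and $n\epsilon^2/\sqrt q\to0$. So the total variation distance between the two mixtures tends to zero.

Now condition every law on $|\epsilon u^TZ|\le1$. This changes the mixtures by at most $2n\exp(-c/\epsilon^2)=o(1)$ in total variation. The conditioned laws satisfy (A1) and (A2). Their hazards are bounded above and below, so $\Sigma\succeq c\operatorname{Cov}(X_1)\succeq c'I$, and (A3) holds too. The derivative of $1-\exp(-\exp(x))$ is bounded below on $[-2,2]$, whence $\mp\ATE(1)\ge c\epsilon^2$. Since $\sqrt n\epsilon^2\to\infty$, the claim follows by using the sign of $\tilde\theta_n$ as a test between the mixtures.
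\end{proof}

\section{Resampling-based approximations}\label{sec:resampling}

We write $\E^*$ and $\operatorname{Var}^*$ for moments conditional on the data.

\subsection{Efron's bootstrap}

Let $\hATE_J^*$ be \eqref{eq:estimator} computed from $n$ draws with replacement, and put
\[
U_n^*=\sqrt n(\hATE_J^*-\hATE).
\]
The centering is at the uncorrected estimator, which is the true parameter of the resampling distribution.

\begin{theorem}\label{thm:efron}
\leavevmode
\begin{enumerate}
\item[(a)] In each of the regimes (R1)--(R3), $U_n^*\rightsquigarrow\mathbb U$ conditionally on the data.
\item[(b)] Let $J=1$ and $p=O(n^\gamma)$ with $\gamma<3/4$. Then $U_n-B_n/\sqrt n\rightsquigarrow\mathbb U$, and $U_n^*-B_n/\sqrt n\rightsquigarrow\mathbb U$ conditionally on the data. Hence the bounded Lipschitz distance between the law of $U_n$ and the conditional law of $U_n^*$ tends to zero in probability.
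\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_n^*$ be the empirical measure of the resample. Each block at level $j$ has an empirical measure of the form $P_{n,n_j}$. The argument for \eqref{eq:expansion} therefore gives, uniformly in $t$,
\[
U_n^*(t)=\sqrt n(P_n^*-P_n)\phi_t+\sqrt n\Big(\sum_jc_j\pi_t(1/n,1/n_j)-\pi_t(1/n,0)\Big)+o_P(1).
\]
By Markov's inequality, the remainder is also negligible conditionally. The bracket is the extrapolation error of $y\mapsto\pi_t(1/n,y)$. In (R1)--(R3), it is $o(n^{-1/2})$ for the same reasons as before. For $J=1$, both this bracket and the sum in \eqref{eq:expansion} equal $B_n(t)/n+O((\lambda/n)^2)$. Under the assumption of (b), $\sqrt n(\lambda/n)^2\to0$.

It remains to treat $\sqrt n(P_n^*-P_n)\phi$. By Chebyshev's inequality, its conditional covariances converge to $\xi+\xi^Z$. Likewise, $P_n\phi_t^4$ and $\int P_n\dot\phi_s^2\,d\Lambda_{01}(s)$ are at most $C+o_P(1)$. Also, $\sup_t|(P_n-P)N_1(t)|\to0$ in probability. Every subsequence has a further subsequence along which these statements hold almost surely for a countable dense set of times. Along it, Lyapunov's theorem and Lemma~\ref{lem:tight} apply conditionally.
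\end{proof}

Part (b) holds because the bootstrap reproduces the leading bias, even when $B_n/\sqrt n$ diverges. \citet{mammen} observed a similar effect in linear models of increasing dimension.

\subsection{Influence function}

Let $G_1,\dots,G_{2n}$ be independent given the data, and put $\bar G_i=G_i-\E^*G_i$. We require that, in probability and for every $\epsilon>0$,
\begin{equation}\label{eq:G}
\sqrt n\max_i|\E^*G_i|\to0,\quad\max_i|\operatorname{Var}^*G_i-1|\to0,\quad\frac1n\sum_i\E^*[\bar G_i^2;|\bar G_i|>\epsilon\sqrt n]\to0.
\end{equation}
The first two conditions are (i) and (ii) in Theorem~3 of \citet{rf}, read with absolute values. The third is weaker than the fourth-moment condition imposed there. Any fixed distribution with mean zero and variance one provides admissible i.i.d.\ multipliers.

\begin{lemma}\label{lem:multiplier}
Assume \eqref{eq:G}, and let $f\in\{\eta,\bar g,\phi\}$. Conditionally on the data, $n^{-1/2}\sum_{i\le n}G_i\hat f_t(O_i)$ converges weakly to a centered Gaussian process with covariance $\lim P[f_sf_t]$.
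\end{lemma}

The case $f=\phi$ is the resampling method of \citet{ozenne}. By \eqref{eq:cov} and Theorem~\ref{thm:limit}, it reproduces the limit of $U_n$ in each of the regimes (R1)--(R3).

\subsection{Wild bootstrap}

Replacing the martingale increments by randomly weighted counting process increments leads to the first of the following processes:
\[
\hat U_n(t)=\frac1{\sqrt n}\sum_{i=1}^nG_i\,\hat\eta_t(O_i),\qquad\hat V_n(t)=\frac1{\sqrt n}\sum_{i=1}^nG_{n+i}\big(\hat g_t(Z_i)-P_n\hat g_t\big).
\]
The process $\hat U_n$ is exactly the wild bootstrap process of \citet{rf}, and $\hat V_n$ accounts for the sampling of the covariates. Both use only the fit to the full sample. Separate multipliers are needed because $\eta_t$ is not centered given $Z$.

\begin{theorem}\label{thm:wild}
Assume (A1)--(A4), \eqref{eq:G} and one of (R1)--(R3). Conditionally on the data, $\hat U_n$ converges weakly to the same process as $U_n^S$, and $\hat U_n+\hat V_n$ converges weakly to the same process as $U_n$.

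Suppose in addition that $\xi\not\equiv0$ and $\alpha\in(0,1)$. If $\hat q$ is the conditional $(1-\alpha)$-quantile of $\sup_t|\hat U_n(t)+\hat V_n(t)|$, then
\[
P\Big(|\hATE_J(t)-\ATE(t)|\le\hat q/\sqrt n\ \text{ for all }t\in[0,\tau]\Big)\longrightarrow1-\alpha.
\]
The same holds for $\ATE^S$ with the quantile of $\sup_t|\hat U_n(t)|$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:multiplier}, $\hat U_n$ and $\hat V_n$ converge conditionally to centered Gaussian processes with covariances $\xi$ and $\xi^Z$. They are conditionally independent, so their sum converges to $\mathbb U$. Theorem~\ref{thm:limit} gives the same limits for $U_n^S$ and $U_n$.

The supremum norm of a centered, continuous Gaussian process on $[0,\tau]$ that is not identically zero has a continuous distribution function \citep{gmr}. The distribution function of $\sup_t|U_n(t)|$ and its conditional counterpart therefore converge uniformly to the same continuous limit. This gives the coverage statement, and the argument for $\ATE^S$ is identical.
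\end{proof}

The last step also yields exact bands from Theorem~\ref{thm:efron}(a) and from the influence function. The correction of the center cannot be omitted. By Lemma~\ref{lem:multiplier}, the multiplier bands have width $O_P(n^{-1/2})$. In the example of Theorem~\ref{thm:sharp}(a), their coverage around $\hATE$ thus tends to zero when $p/\sqrt n\to\infty$.

\section{Discussion}\label{sec:discussion}

For $p\le n/(\log n)^{40}$, the g-formula fluctuates about its mean as it does in fixed dimension. The only additional effect is a deterministic bias, and refitting on subsamples removes it. The asymptotic width of the bands is unaffected.

The results are asymptotic. We have not optimized the exponent $40$, and it should not be read as a sample size recommendation. The choice of $J$ in finite samples needs separate study. We do not settle the range between $n/(\log n)^{40}$ and $n$. Nor do we claim that the exponent $3/4$ in Theorem~\ref{thm:efron}(b) or the exponents in (R2) for $J\ge2$ are sharp. Finally, we assume correctly specified Cox models with bounded linear predictors. Dropping either assumption would require further arguments.

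\appendix
\section*{Appendix}

We first view the estimator as a function of a complex measure. Consider $Q=q_0P+\sum_jq_j\delta_{o_j}$, with complex coefficients and finitely many atoms that satisfy the almost sure bound in (A2). Put $|Q|=|q_0|P+\sum_j|q_j|\delta_{o_j}$. For $b\in\mathbb C^p$, the product $b^Tx$ involves no conjugation, and
\[
\|b\|=\max\big\{|b|,\ \max_j[b](o_j)\big\}.
\]
Define the following functions of $(Q,b)$, where $\alpha\in\mathbb N_0^K$ is a multi-index with sum $|\alpha|$:
\begin{gather*}
S_k^{(0)}(u)=Q\big[Y(u)e^{(\beta_0+b)^TX_k}\big],\qquad\Lambda_k(t)=\int_0^t\frac{dQN_k}{S_k^{(0)}},\\
\ell=\sum_k\Big(Q[N_k(\tau)b^TX_k]-\int_0^\tau\log S_k^{(0)}\,dQN_k\Big),\qquad\Theta_t=\sum_{|\alpha|\le m}\frac{(-1)^{|\alpha|}}{\alpha!}\Theta_{t,\alpha},\\
\Theta_{t,\alpha}=\sum_a(2a-1)\,Q\big[e^{(\beta_0+b)^T(X_1^a+\sum_k\alpha_kX_k^a)}\big]\int_0^t\prod_k\Lambda_k(u-)^{\alpha_k}\,d\Lambda_1(u).
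\end{gather*}
For an empirical measure, $\ell$ is the normalized log partial likelihood at $\beta_0+b$, up to a constant. The series over all $\alpha$ is then the g-formula. We truncate it so that the integrals with respect to $P$ exist for complex $b$.

Let $\nabla$ be the gradient in $b$, and let $\partial_v=v^T\nabla$ for a complex unit vector $v$. Let $\partial_o$ and $\partial_P$ be the derivatives in $Q$ in the directions $\delta_o$ and $P$. For a product $\partial$ of such operators involving at most one point $o$, put $W(\partial)=1$ if $\partial_o$ does not occur. Otherwise, let $W(\partial)$ be the product of $1+[v](o)$ over the factors $\partial_v$.

Let $\mathcal H$ consist of the functions $\ind\{\tilde T\in I\}\,f_0\prod_{l=1}^iv_l^TV_l$. Here $I$ is an interval, $0\le i\le2$, the $v_l$ are complex unit vectors, and each $V_l$ is one of the vectors $X_k,X_k^0,X_k^1$. The factor $f_0$ is $\ind\{D=k\}$, $\rho_k$, or $\prod_k(e^{-\kappa}\rho_k^a)^{\alpha_k}$ with $|\alpha|\le m+1$. We call $(Q,b)$ \emph{$\varepsilon$-close} if
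\[
\sup_{|v|=1}|Q|(1+[v]^2)\le C,\qquad\sup_{f\in\mathcal H}|(Q-P)f|\le\varepsilon,\qquad\|b\|\le\varepsilon.
\]

\begin{lemma}\label{lem:regular}
Let $F$ be one of $S_k^{(0)}(t)$, $\Lambda_k(t)$, $\ell$ and $\Theta_t$.
\begin{enumerate}
\item[(a)] If $\partial$ has at most three factors, then $|\partial F(P,0)|\le CW(\partial)$.
\item[(b)] Let $(Q,b)$ be $\varepsilon$-close with $\varepsilon\le1/m$, and let $o$ be one of the $o_j$. If $\partial$ is the identity, $\partial_v$, $\partial_v\partial_{v'}$, $\partial_o$ or $\partial_o\partial_v$, then $|\partial F(Q,b)-\partial F(P,0)|\le C\varepsilon W(\partial)$.
\end{enumerate}
For $F=\Theta_{t,\alpha}$, part (a) holds for every $\alpha$ with the constant $C^{1+|\alpha|}$.
\end{lemma}

\begin{proof}
Call a function $F(Q,b,u)$ \emph{regular} if (a) and (b) hold uniformly in $u$ and the bound in (a) also holds for the total variation of $\partial F(P,0,\cdot)$. We treat the terms that are linear in $Q$ and then show that the remaining operations preserve regularity.

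\emph{Linear terms.} Let $F=Q[\iota\,e^{(\beta_0+b)^TV}]$, where $V$ is a sum of $j$ covariate vectors. The cases needed are $\iota=Y(u)$ with $V=X_k$, and $\iota=1$ with $V=X_1^a+\sum_k\alpha_kX_k^a$. Part (a) and the variation bound hold with the constant $C^j$, by (A2) and the monotonicity of $Y$. For (b), let $j\le m+1$. If $\partial_o$ does not occur, the difference is
\[
Q[f(e^{b^TV}-1)]+(Q-P)f,\qquad f=\iota\,e^{\beta_0^TV}\prod_lv_l^TV.
\]
The second term is at most $C^j\varepsilon$ by the definition of $\mathcal H$. In the first, use $|e^{b^TV}-1|\le j[b]e^{j[b]}$ and $j\varepsilon\le2$. At the atoms, this bound is at most $Cj\varepsilon$, and the condition on $|Q|$ applies. Under $P$, H\"older's inequality and (A2) apply. Both parts are at most $C^j\varepsilon$. If $\partial_o$ occurs, the difference is $f(o)(e^{b^TV(o)}-1)$, which is at most $C^j\varepsilon W(\partial)$. The term $Q[N_k(\tau)b^TX_k]$ is regular directly from the definition of closeness.

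\emph{Products and compositions.} We have $W(\partial')W(\partial'')\le W(\partial'\partial'')$. By Leibniz's rule and telescoping, a product of $j$ regular functions with bounded constants is regular with the constant $C^j$. The function $S_k^{(0)}(P,0,\cdot)$ takes values in $[c,C]$, and $S_k^{(0)}(Q,b,\cdot)$ is within $C/m$ of it. The chain rule shows that its reciprocal and its principal logarithm are regular.

\emph{Integrals.} Let $F$ be regular, and consider $\int F\,dQN_k$ over $[0,u]$ or $[0,u)$. Applying $\partial$ gives $\int\partial F\,dQN_k$, plus terms in which one factor $\partial_o$ or $\partial_P$ acts on the integrator. In those terms, a lower derivative of $F$ is integrated against a fixed measure of mass at most one, so the required bounds are inherited. The same is true of (a) and the variation bound for the first term. For (b), its difference is
\[
\int\{\partial F(Q,b)-\partial F(P,0)\}\,dQN_k+\int\partial F(P,0)\,d(Q-P)N_k.
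\]
The first integral is at most $C\varepsilon W(\partial)$, since $|Q|1\le C$. So is the second, because the integrand has bounded variation and the integrator gives every interval a mass of modulus at most $\varepsilon$.

These rules prove the claims for $S_k^{(0)}$, $\Lambda_k$ and $\ell$. For $\Theta_{t,\alpha}$, they give (a) for all $\alpha$ and (b) for $|\alpha|\le m$, with the constant $C^{1+|\alpha|}$. Finally, $\sum_\alpha C^{1+|\alpha|}/\alpha!<\infty$.
\end{proof}

Note that $\sum_{|\alpha|>m}C^{1+|\alpha|}/\alpha!\le n^{-3}$. At $(P,0)$, direct differentiation gives $\Lambda_k=\Lambda_{0k}$, $\nabla\Lambda_k=-\int e_k\,d\Lambda_{0k}$ and $\partial_o\Lambda_k=\int dM_k/s_k^{(0)}$. With $v_t=\Sigma^{-1}h(t)$, we obtain at $(P,0)$
\begin{equation}\label{eq:population}
\begin{gathered}
\nabla\ell=0,\qquad\nabla^2\ell=-\Sigma,\qquad\partial_o\nabla\ell=\sum_k\int_0^\tau(X_k-e_k)\,dM_k,\\
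\Theta_t=\ATE(t)+O(n^{-3}),\qquad\nabla\Theta_t=h(t)+O(n^{-3}),\\
\partial_o\Theta_t+v_t^T\partial_o\nabla\ell=\phi_t(o)+\ATE(t)+O(n^{-3}).
\end{gathered}
\end{equation}

Next we define the Taylor coefficients of the estimator for arbitrary data. Given atoms $o_j$, let $\Gamma=n+\max_j|X|(o_j)$ and $Q=P+\sum_jw_j(\delta_{o_j}-P)$, with $\sum_j|w_j|\le\Gamma^{-4}$. Then $(Q,0)$ is $C\Gamma^{-2}$-close, and $(Q,b)$ is $\Gamma^{-1/2}$-close on the ball $|b|\le\Gamma^{-3/2}$. By Lemma~\ref{lem:regular}, the map $b\mapsto b+\Sigma^{-1}\nabla\ell(Q,b)$ is a contraction of this ball into its interior. Its fixed point $b(Q)$ is holomorphic in the $w_j$. So is $\mathcal T(Q)=\Theta_t(Q,b(Q))$, and $|\mathcal T|\le C$.

For a probability vector $\omega$, put $P_\omega=\sum_j\omega_j\delta_{O_j}$. Let $\mathcal T_r(\omega)$ be the coefficient of $z^r$ in $\mathcal T(P+z(P_\omega-P))$. Cauchy's estimate gives
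\begin{equation}\label{eq:crude}
|\mathcal T_r(\omega)|\le C\Gamma^{4r}.
\end{equation}
The next lemma rests on the fact that, with high probability, this series converges on a much larger disc.

\begin{lemma}\label{lem:key}
Let $d_n=(p+L^4)L^{33}$. Fix $t$ and two probability vectors $\omega,\omega'$ with entries at most $1/d_n$, indexed by i.i.d.\ observations $O_1,\dots,O_{n+1}$. With probability at least $1-\exp(-L^3)$, the following statements hold, where hats refer to the fit to $P_\omega$ and $\|\cdot\|$ involves all $n+1$ observations:
\begin{enumerate}
\item[(i)] $(P_\omega,\hat\beta-\beta_0)$ is $CL^{-14}$-close, $\|v_t\|\le L^2$ and $\|\hat v_t-v_t\|\le CL^{-5}$;
\item[(ii)] $|\theta_t(P_\omega)-\sum_{r=0}^m\mathcal T_r(\omega)|\le C/n$;
\item[(iii)] $|\theta_t(P_{\omega'})-\theta_t(P_\omega)-(P_{\omega'}-P_\omega)\phi_t|\le CL^{-5}\sum_j|\omega_j'-\omega_j|+Cn^{-2}$.
\end{enumerate}
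\end{lemma}

\begin{proof}
\emph{Step 1: concentration.} Put $\delta=L^{-16}$, so that $d_n\delta^2=(p+L^4)L$. Let $\mathcal E$ be the event
\[
\sup_{f\in\mathcal H}\big(|(P_\omega-P)f|+|(P_{\omega'}-P)f|\big)\le\delta,\qquad\max_j|X|(O_j)\le\delta\sqrt{d_n},\qquad\|v_t\|\le L^2.
\]
Its complement has probability at most $\exp(-cL^4)$. For the last two conditions, this follows from (A2), which also gives $P(|X|>x)\le C5^pe^{-cx^2}$. For the first, pass to real and imaginary parts and to $1/4$-nets of the real unit sphere. This leaves at most $Cm^K81^p$ functions, apart from the indicator. Split each into its positive and negative part. The products of such a part with all interval indicators are covered by $O(\delta^{-2})$ brackets of the same form and of $L^1(P)$-size $c\delta$. The endpoints of the brackets are uniformly sub-exponential. Since $\sum_j\omega_j^2\le\max_j\omega_j\le1/d_n$, Bernstein's inequality bounds the probability of a deviation $c\delta$ by $2\exp(-c'd_n\delta^2)$. A union bound completes the argument.

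\emph{Step 2: a projected fixed point.} Let $\Omega=\{(z,w,\zeta)\in\mathbb C^3:|z|,|w|\le4,\ |\zeta|\le L^{-9}\}$. For parameters in $2\Omega$, define
\[
Q=P+z(P_\omega-P)+w(P_{\omega'}-P_\omega),\qquad\Phi(x)=x+\Sigma^{-1}\nabla(\ell+\zeta\Theta_t)(Q,\zeta v_t+x)
\]
on the compact convex set $\mathcal D=\{x:\|x\|\le L^{-13}\}$. On $\mathcal E$, the pair $(Q,0)$ is $C\delta$-close, and $(Q,\zeta v_t+x)$ is $CL^{-7}$-close. By Lemma~\ref{lem:regular} and \eqref{eq:population}, the Jacobian of $\Phi$ has operator norm at most $CL^{-7}\le1/2$. The same results give
\[
\nabla\ell(Q,\zeta v_t)=-\zeta\Sigma v_t+O(\delta+|\zeta|L^{-7}),\qquad\nabla\Theta_t(Q,\zeta v_t)=\Sigma v_t+O(L^{-7})
\]
in Euclidean norm, so $|\Phi(0)|\le C\delta$. Let $\Pi$ be the Euclidean projection onto $\mathcal D$. Then $\Pi\Phi$ has a unique fixed point $x=x(z,w,\zeta)$, and $|x|\le2|\Phi(0)|\le C\delta$.

The map $\Phi$ is bounded and holomorphic in the parameters on $2\Omega$. By Cauchy's estimate, it is $CL^9$-Lipschitz in them on $\Omega$. The contraction property transfers this bound to $x$.

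\emph{Step 3: the projection is inactive.} Fix a parameter in $\Omega$ and an index $i$. The coefficient $q_i$ of $\delta_{O_i}$ in $Q$ satisfies $|q_i|\le C/d_n$. Define $\Phi_i$, $\mathcal D_i\supseteq\mathcal D$ and $\Pi_i$ by deleting this atom from $Q$ and from the norm. Let $x_i$ be the fixed point of $\Pi_i\Phi_i$ if $\Phi_i$ is well defined and $1/2$-Lipschitz on $\mathcal D_i$, and let $x_i=0$ otherwise. Then $x_i$ is independent of $O_i$. Hence
\begin{equation}\label{eq:loo}
[x_i](O_i)\le L^2|x_i|
\end{equation}
outside an event of probability $C\exp(-cL^4)$.

On $\mathcal E$, we have $|q_if(O_i)|\le C\delta^2$ for all $f\in\mathcal H$. The estimates of Step~2 therefore hold for $Q-sq_i\delta_{O_i}$, $0\le s\le1$, and also for $\Phi_i$ on $\mathcal D_i$. Thus $|x_i|\le C\delta$, and \eqref{eq:loo} shows that $x_i\in\mathcal D$. As $x_i$ is the point of $\mathcal D_i$ nearest to $\Phi_i(x_i)$, it is also the nearest point of $\mathcal D$. It follows that $x_i=\Pi\Phi_i(x_i)$, and so
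\[
|x-x_i|\le2|\Phi(x_i)-\Phi_i(x_i)|\le C|q_i|(1+|X|(O_i))\le C\delta/\sqrt{d_n}.
\]
The middle inequality integrates the bound on $\partial_{O_i}\partial_v$ from Lemma~\ref{lem:regular} over $s$. We conclude that $[x](O_i)\le CL^2\delta+C\delta^2\le CL^{-14}$.

Impose \eqref{eq:loo} for all $i$ and all points of a $1/n$-net of $\Omega$, which has $O(n^6)$ points. Together with $\mathcal E$, this has probability at least $1-\exp(-L^3)$. Passing from the net to an arbitrary parameter changes $\|x\|$ by at most $CL^9/\sqrt n$. Hence $\|x\|\le CL^{-14}$ on all of $\Omega$. In particular, $x$ is interior to $\mathcal D$, so $x=\Phi(x)$. This means that
\begin{equation}\label{eq:tilted}
\nabla(\ell+\zeta\Theta_t)(Q,\zeta v_t+x)=0.
\end{equation}
By the implicit function theorem, $x$ is holomorphic in the interior of $\Omega$.

\emph{Step 4: conclusions.} Let $\tilde v=-(\nabla^2\ell)^{-1}\nabla\Theta_t$, evaluated at $(Q,x(z,w,0))$. Differentiating \eqref{eq:tilted} at $\zeta=0$ gives $\tilde v=v_t+\partial_\zeta x$. By Cauchy's estimate,
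\[
\|\tilde v-v_t\|\le CL^{-14}/L^{-9}=CL^{-5}.
\]

Put $\vartheta(z,w)=\Theta_t(Q,x(z,w,0))$, which equals $\ATE(t)+O(L^{-14})$. At $(z,w)=(1,0)$ and $(1,1)$, the measure $Q$ is $P_\omega$ and $P_{\omega'}$. There $x(z,w,0)$ is real, by uniqueness and conjugation symmetry. It is a critical point of the concave function $\ell$ with negative definite Hessian, so it is the unique maximizer. The fitted linear predictors are bounded at all atoms, and hence $|\Theta_{t,\alpha}|+|\nabla\Theta_{t,\alpha}|\le C^{1+|\alpha|}\sqrt n$ for every $\alpha$. The omitted terms of the series thus change the g-formula and its gradient $\hat h(t)$ by $O(n^{-2})$. The truncation to $[-1,1]$ is inactive, since $|\ATE(t)|\le1-c$. As $\hat\Sigma=-\nabla^2\ell$, this proves (i). It also shows that $\theta_t(P_\omega)$ and $\theta_t(P_{\omega'})$ equal $\vartheta(1,0)$ and $\vartheta(1,1)$ up to $O(n^{-2})$.

Near $z=0$, local uniqueness gives $\vartheta(z,0)=\mathcal T(P+z(P_\omega-P))$. Since $\vartheta(\cdot,0)$ is bounded and holomorphic on $|z|<4$, we have $|\mathcal T_r(\omega)|\le C3^{-r}$. This proves (ii).

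Finally, $\partial_w\vartheta=\sum_j(\omega_j'-\omega_j)\varphi_Q(O_j)$, where
\begin{equation}\label{eq:varphi}
\varphi_Q(o)=\partial_o\Theta_t-\nabla\Theta_t^T(\nabla^2\ell)^{-1}\partial_o\nabla\ell=\partial_o\Theta_t+\tilde v^T\partial_o\nabla\ell.
\end{equation}
By Lemma~\ref{lem:regular} and \eqref{eq:population},
\[
|\varphi_Q(O_j)-\phi_t(O_j)-\ATE(t)|\le CL^{-14}(1+\|v_t\|)+C\|\tilde v-v_t\|\le CL^{-5}.
\]
Integrate over $w\in[0,1]$ at $z=1$, and use $\sum_j(\omega_j'-\omega_j)=0$. This gives (iii).
\end{proof}

The measures $P_{n',n''}$ have the form $P_\omega$, with $\omega$ independent of the data. If $n',n''\ge\underline n\ge d_nL^4$, the binomial tail bound gives
\[
P\big(\max_j\omega_j>1/d_n\big)\le n(3d_n/n')^{n''/d_n}\le n\exp(-L^4).
\]
Lemma~\ref{lem:key} therefore applies to these random weights, with failure probability at most $2\exp(-L^3)$.

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
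Fix $t$. The variable $\mathcal R_t=\theta_t(Q)-Q\phi_t$ is a function of independent observations and independent resampling indices. Let $\mathcal R_t^{(i)}$ result from redrawing the $i$th of these variables. For martingale differences $Y_i$ and $q\ge2$, \citet{rio} proved that $\|\sum_iY_i\|_q^2\le(q-1)\sum_i\|Y_i\|_q^2$, where $\|\cdot\|_q$ is the $q$th moment norm. Applied to the Doob martingale, together with Jensen's inequality, this yields
\[
\|\mathcal R_t-\E\mathcal R_t\|_q^2\le(q-1)\sum_i\|\mathcal R_t-\mathcal R_t^{(i)}\|_q^2.
\]
Take $q=L$. Redrawing $O_i$ moves the weight $\omega_i$ to $O_{n+1}$. Here $\|\omega_i\|_q\le CL/n'$, because $n'\omega_i$ is either at most one or binomial with mean at most one. Redrawing an index moves a weight of at most $1/n'$. Apply Lemma~\ref{lem:key}(iii) in both cases. Its exceptional event contributes $O(n^{-2})$ to each norm by the Cauchy--Schwarz inequality, as $|\theta_t|\le1$ and $\phi_t$ is sub-Gaussian. Therefore
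\[
\|\mathcal R_t-\E\mathcal R_t\|_q^2\le CL\cdot n\big(L^{-5}L/n'+n^{-2}\big)^2\le CL^{-3}/n.
\]

Choose a grid of $n^2+1$ times, including $0$ and $\tau$, between which $\Lambda_{01}$ increases by at most $Cn^{-2}$. Since $(n^2+1)^{1/q}\le C$, the expected maximum of $|\mathcal R_t-\E\mathcal R_t|$ over the grid is at most $CL^{-3/2}n^{-1/2}$.

On the event in Lemma~\ref{lem:key}(i), taken at time $\tau$, we have $|\theta_t(Q)-\theta_s(Q)|\le CQ[N_1(t)-N_1(s)]$ for all $s\le t$. By \eqref{eq:structure}, the oscillation of $\mathcal R$ within any grid cell is then at most
\[
CN_{\max}\max_i\omega_i+Cn^{-2}Q(1+|X|).
\]
Here $N_{\max}$ is the largest number of type~1 events of the original sample in one cell. The expected number of pairs of such events sharing a cell is bounded, so $\E N_{\max}\le C$. Also, $\E\max_i\omega_i\le CL/n'$, and the weights are independent of the data. The expected maximal oscillation is thus $O(L^3/n)$. This also bounds the oscillation of $\E\mathcal R_t=\E\theta_t(Q)$, and the lemma follows.
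\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Define the von Mises kernels
\[
\psi_r(o_1,\dots,o_r)=\partial_{w_1}\cdots\partial_{w_r}\mathcal T\Big(P+\sum_lw_l(\delta_{o_l}-P)\Big)\Big|_{w=0}.
\]
They are symmetric and bounded by $C(r\Gamma^4)^r$, so they are integrable on all diagonals. By the chain rule,
\[
\mathcal T_r(\omega)=\frac1{r!}\sum_{i_1,\dots,i_r}\omega_{i_1}\cdots\omega_{i_r}\psi_r(O_{i_1},\dots,O_{i_r}).
\]

Each kernel is centered in every argument. To see this, let $Q=P+\sum_{l\ge2}w_l(\delta_{o_l}-P)$. The functions $\ell$ and $\Theta_t$ are built from integrals with respect to $Q$, so $\partial_P=\int\partial_o\,P(do)$ on them and their gradients. The derivative of $\mathcal T$ at $Q$ in the direction $\delta_o-P$ is thus $\varphi_Q(o)-P\varphi_Q$, with \eqref{eq:varphi} evaluated at $b(Q)$. This expression has mean zero. It is holomorphic on a polydisc in $(w_2,\dots,w_r)$ that does not depend on $o$. On that polydisc, $|\varphi_Q|$ is at most a multiple of $(1+|X|)\exp\{(m+1)[b(Q)]\}$, whose $P$-integral is uniformly bounded. Cauchy's formula and Fubini's theorem give $P\psi_r(\cdot,o_2,\dots,o_r)=0$.

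For a partition $\sigma$ of $\{1,\dots,r\}$ into $|\sigma|$ blocks, let $a_\sigma$ be the mean of $\psi_r$ when its arguments are equal within blocks and independent across blocks. Then $a_\sigma=0$ if $\sigma$ has a singleton. Put
\[
\varpi_{r,j}(x)=x^{r-j}\prod_{i=1}^{j-1}(1-ix).
\]
The probability that $r$ uniform draws from $n'$ objects coincide according to a given partition with $j$ blocks is $\varpi_{r,j}(1/n')$. Apply this first to the positions in the resample and then to the indices drawn at those positions. For $P_\omega=P_{n',n''}$, we obtain $\sum_{r=1}^m\E\mathcal T_r(\omega)=\pi_t(1/n',1/n'')$, where
\[
\pi_t(x,y)=\sum_{r=1}^m\frac1{r!}\sum_\sigma a_\sigma\sum_{\sigma'\text{ refines }\sigma}\varpi_{r,|\sigma'|}(y)\,\varpi_{|\sigma'|,|\sigma|}(x).
\]
This includes $n''=\infty$, where only the partition $\sigma'$ into singletons contributes. The degree is less than $m$ in each variable. Every monomial arising from a nonzero $a_\sigma$ has total degree at least $r-|\sigma|\ge r/2$. So the constant term vanishes, and only $r=2$ contributes to the linear part. That part is $B_n(t)(x+y)$, with $B_n(t)=\frac12\E\psi_2(O,O)$.

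By (A2), $\E\Gamma^{8m}\le\exp(CL^2)$. Hence \eqref{eq:crude} and the Cauchy--Schwarz inequality show that the exceptional event in Lemma~\ref{lem:key}(ii) contributes at most $\exp(CL^2-L^3/2)$ to the expectations. Since $\mathcal T_0=\ATE(t)+O(n^{-3})$, the first assertion follows.

In particular, $|\pi_t|\le2$ on $\mathcal G^2$, where $\mathcal G=\{1/n':\underline n\le n'\le n\}$. Markov's inequality for polynomials states that $\sup|\pi'|\le2m^2\underline n\sup|\pi|$ on $[0,1/\underline n]$ if $\pi$ has degree at most $m$. Every point of this interval is within $\max(\underline n^{-2},n^{-1})\le1/(2\lambda)$ of $\mathcal G$. The supremum of $|\pi|$ is therefore at most twice its maximum on $\mathcal G$. Using this in both variables gives $|\pi_t|\le8$. Repeated use of Markov's inequality gives the derivative bounds.

To bound $B_n(t)$, put $v_0=\Sigma^{-1}\nabla\Theta_t(P,0)$ and $\Psi=\Theta_t+v_0^T\nabla\ell$. Then $\mathcal T(Q)=\Psi(Q,b(Q))$ and $\nabla\Psi(P,0)=0$. With $\bar\partial=\partial_o-\partial_P$ and $\dot b=\Sigma^{-1}\bar\partial\nabla\ell$, we have at $(P,0)$
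\[
\psi_2(o,o)=\bar\partial^2\Psi+2\dot b^T\bar\partial\nabla\Psi+\dot b^T\nabla^2\Psi\,\dot b.
\]
Lemma~\ref{lem:regular}(a) gives $|\dot b|\le C(1+|X|)$ and then $|\psi_2(o,o)|\le C(1+[v_0])(1+|X|)^2$. The mean of this bound is at most $Cp$.

The formula for $\psi_2$ is linear in $\Theta_t$. Adding the terms with $|\alpha|>m$ thus changes $B_n(t)$ by $O(pn^{-3})$. For bounded $Z$, the full series converges to the g-formula uniformly near $(P,0)$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Let $\dot W=\sum_i(\dot W_i-\E\dot W_i)$. By the Cauchy--Schwarz inequality,
\[
\Big|\int_s^t\dot W\,d\nu_n\Big|^2\le(\nu_n(t)-\nu_n(s))\int_0^\tau\dot W^2\,d\nu_n,
\]
and the last integral has bounded mean. This settles the integral part.

For the jump part, we use Theorem~2.11.1 of \citet{vw}. It gives asymptotic equicontinuity of a centered sum of independent, suitably measurable processes under three conditions. Their supremum norms must satisfy Lindeberg's condition. The summed second moments of their increments must vanish uniformly over shrinking intervals. Finally, $\int_0^{\epsilon_n}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$ must tend to zero in probability whenever $\epsilon_n\downarrow0$, where $\mathcal N$ is the covering number for the root of the summed squared increments.

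Our processes are right-continuous, and the first two conditions are assumed. The squared distance is $\sum_iV_i^2\ind\{s<t_i\le t\}$. Hence $\mathcal N(\epsilon)\le2+2\epsilon^{-2}\sum_iV_i^2\ind\{t_i\le\tau\}$. The sum is $O_P(1)$, so the third condition holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multiplier}]
Fix $t$, and work on the event in Lemma~\ref{lem:key}(i) for $P_\omega=P_n$. By Lemma~\ref{lem:regular}, the errors of $\hat\rho_k^a$, $\hat s_k^{(0)}$, $\hat e_k$, $\hat\Lambda_{0k}$ and $\hat\Sigma$ are $O(L^{-14})$. This holds uniformly over times and sample points, in Euclidean or operator norm. The same follows for $\hat S^a$ and, by integration by parts, for $\hat F^a$.

Thus $\hat H_k(\cdot,t)$ is uniformly close to $P_n[R_k^1(\cdot,t)-R_k^0(\cdot,t)]$. The integrand is bounded, and its increments are at most $C$ times those of $\sum_l\Lambda_{0l}$. Chebyshev's inequality on a finite grid yields $\sup_u|\hat H_k(u,t)-H_k(u,t)|=o_P(1)$. Together with $\|\hat v_t-v_t\|\le CL^{-5}$, this shows that $\hat\chi_k(\cdot,t)-\chi_k(\cdot,t)=o_P(1)$, uniformly over times and sample points. At the sample points, $Y\chi_k(\cdot,t)$ has supremum and variation at most $CL^2$. Another integration by parts therefore handles the compensators, and
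\begin{equation}\label{eq:plugin}
\max_i|\hat f_t(O_i)-f_t(O_i)|\overset{P}{\longrightarrow}0.
\end{equation}

The identities leading to \eqref{eq:structure} do not require continuous hazards, so they hold with hats. Since $\sup_{|v|=1}P_n[v]^2\le C$, we also have $\sup_s|\hat\Sigma^{-1}\hat{\dot h}(s)|\le C$. Hence, with probability tending to one,
\begin{equation}\label{eq:hatstructure}
\hat f_t=\hat f^\Delta N_1(t)+\int_0^t\hat{\dot f}_s\,d\hat\Lambda_{01}(s)\ \text{ for all }t,\qquad\max_i|\hat f^\Delta(O_i)|\le C,\qquad\sup_sP_n\hat{\dot f}_s^{\,2}\le C.
\end{equation}
In particular, $\sup_tP_n\hat f_t^2\le C$. By the first condition in \eqref{eq:G}, we may replace $G_i$ by $\bar G_i$.

By \eqref{eq:plugin}, \eqref{eq:G} and Chebyshev's inequality, the conditional covariances converge to $\lim P[f_sf_t]$. Let $a_i$ be a fixed linear combination of finitely many values $\hat f_{t_j}(O_i)$. Then $n^{-1}\sum_ia_i^4=O_P(1)$. For every $x>0$, with probability tending to one,
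\[
\frac1n\sum_ia_i^2\,\E^*[\bar G_i^2;|a_i\bar G_i|>\epsilon\sqrt n]\le\frac{2}{x^2n}\sum_ia_i^4+\frac{x^2}{n}\sum_i\E^*[\bar G_i^2;|\bar G_i|>\epsilon\sqrt n/x].
\]
Letting $n\to\infty$ and then $x\to\infty$ verifies Lindeberg's condition. The conditional finite-dimensional distributions therefore converge.

For equicontinuity, apply Lemma~\ref{lem:tight} conditionally, with $\nu_n=\hat\Lambda_{01}$, $t_i=\tilde T_i$ and $V_i=n^{-1/2}\bar G_i\hat f^\Delta(O_i)\ind\{D_i=1\}$. Its assumptions hold in probability by \eqref{eq:G}, \eqref{eq:hatstructure} and $\sup_t|(P_n-P)N_1(t)|=o_P(1)$. Passing to subsequences along which they hold almost surely completes the proof.
\end{proof}

\end{document}
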